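\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{{\mathrm T}} \def\rd{{\mathrm d}} \def\e{{\mathrm e}} \def\E{{\mathrm E}}

\title{A Short Proof of Stochastic Trapping in On-line Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A formal calculation by Rattray indicates that a Hebbian rule for Independent Component Analysis (ICA) needs a learning rate $O(N^{-2})$ and of order $N^3$ iterations to find one non-Gaussian source in $N$ dimensions. That calculation rests on an adiabatic elimination, a Fokker--Planck approximation and the Arrhenius law. A short, complete proof is given here which needs none of them. The normalising term of the rule leaves the direction of the weights unchanged, so that in the right variable there is nothing to eliminate. The scaling laws then follow by optional stopping, applied to a power of the overlap and to one explicit integral. No logarithmic factors are lost, and the mean escape time is found with its exact constant, which corrects the original Arrhenius exponent by a factor of two. The diffusion in a quartic potential and the deterministic learning equations follow from the same one-step expansion.

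\section{Introduction}

ICA seeks linear projections of data which are statistically independent. One of the simplest on-line methods is the bigradient rule of \citet{wang96}, whose stability as an ICA algorithm was established by \citet{hyva98}. \citet{rattray02} studied this rule for large data dimension $N$ and found that its own fluctuations hold it near the initial conditions. His main result is that, for a single source, the rescaled overlap with the source diffuses in a quartic potential whose barrier grows with the learning rate $\eta$. Escape therefore requires $\eta=O(N^{-2})$ and takes of order $N^3$ iterations. The derivation is formal, as is its extension to several sources by \citet{basalyga03}.

Later studies mostly replace the normalising term by exact projection onto the sphere. \citet{wang17} describe that algorithm over $O(N)$ iterations. The closest rigorous work is by \citet{benarous21}, applied to ICA by \citet{ricci25}. It shows that $n\gg N^3\log^2N$ samples suffice and, under a restriction on the learning rate, that $n\ll N^3$ do not. \citet{damian23} also obtain the upper bound, up to logarithms, for single-index models. These proofs separate drift from noise and control the accumulated noise along the trajectory. They do not describe the regime in which the two are comparable and the barrier is crossed by chance. The general diffusion limit of \citet{benarous22} covers $O(1/\eta)$ iterations, which is too short here by a factor of $N$. We know of no earlier complete proof of Rattray's result.

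In this paper the result is proved for the original rule, in two steps. First, the overlap is measured using the direction of the weights, which the normalising term preserves exactly. This is a simple instance of the device of \citet{katz91}, who removes a large drift by using a function constant along its flow. Second, we compute the mean change of a test function in one step and sum it up to a stopping time, a classical method for passage times \citep[see, for example,][]{lamperti63}. The useful observation is that one bounded function describes the whole passage from overlap $N^{-1/2}$ to overlap of order one. No trajectory has to be followed, and no concentration inequality for the overlap is needed. Rattray's separate calculation of the annealed dynamics near the optimum plays no part in trapping and is not revisited.

\section{Data model}

The examples are independent copies of
\begin{equation}
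\bm x=\bm A_s\bm s+\bm A_n\bm n ,
\end{equation}
where $[\bm A_s\;\bm A_n]$ is an $N\times N$ orthogonal matrix and $\bm n\sim{\cal N}(\bm 0,\bm I_{N-M})$ is independent of $\bm s$. The $M$ sources $s_i$ are independent, with zero mean, unit variance and finite moments of all orders. They need not be symmetric. Their number and distributions are fixed as $N\to\infty$.

Two elementary properties will be used. The projections of $\bm x$ on unit vectors have moments bounded uniformly in $N$, and so does $(|\bm x|^2-N)/\sqrt N$.

\section{Algorithm}

The weights form an $N\times K$ matrix $\bm W$, with $K$ fixed. Put $\bm R=\bm W^\tr\bm A_s$ and $\bm Q=\bm W^\tr\bm W$. With a superscript $+$ marking the value after one step, the rule is
\begin{equation}
\bm W^+=\bm W\bigl(\bm I+\alpha(\bm I-\bm Q)\bigr)+\eta\,\bm x\bm\psi^\tr ,
\qquad \bm\psi=\bm\sigma\bm\phi(\bm W^\tr\bm x).
\label{rule}
\end{equation}
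Here $\bm\sigma$ is a fixed diagonal matrix of signs. The non-linearity $\phi$ acts on each component. It is odd, not identically zero, and $C^4$ with polynomially bounded derivatives, as are $y^3$ and $\tanh y$. The initial weights are orthonormal and independent of the data.

The positive parameters $\eta$ and $\alpha$ are constant in time but may depend on $N$, subject to
\begin{equation}
\eta=O(N^{-1}),\qquad \alpha\le\tfrac12,\qquad \eta/\alpha\to0 .
\label{params}
\end{equation}
This includes the practical choice $\alpha=\frac12$. Since $\eta/\alpha$ may vanish arbitrarily slowly, it also includes Rattray's iterated limit, in which $\alpha/\eta\to\infty$ after $N\to\infty$.

\section{Dynamics for large input dimension}

We write $\Delta$ for the change in one step and $\E_t$ for expectation given the weights up to time $t$. A random quantity is $O_*(u)$ if, for every $k$, its $k$th absolute moment under $\E_t$ is at most $C_ku^k$. All one-step error terms are uniform in time and in the states considered.

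Take the polar decomposition $\bm W=\bm P\bm Q^{1/2}$, with $\bm P^\tr\bm P=\bm I$, and define
\[
\bm m=\bm P^\tr\bm A_s,\qquad \bm p=\bm P^\tr\bm x,\qquad
\bm S=\bm Q^{1/2}\bigl(\bm I+\alpha(\bm I-\bm Q)\bigr).
\]
Thus $\bm R=\bm Q^{1/2}\bm m$ and $\|\bm m\|\le1$ in operator norm. For $K=M=1$, $m$ is the cosine of the angle between the weights and the source direction. The rule now reads
\begin{equation}
\bm W^+=\bm P\bm S+\eta\,\bm x\bm\psi^\tr .
\label{polar}
\end{equation}
The normalising term has only replaced $\bm Q^{1/2}$ by $\bm S$, leaving $\bm P$ alone. We therefore never have to solve for $\bm Q-\bm I$, and a crude bound is enough.

\begin{lemma}\label{lem_norm}
There are numbers $\gamma=\gamma_N\to0$ such that the first time $T_Q$ at which $\|\bm Q-\bm I\|>\gamma$ satisfies $\Pr(T_Q\le\eta^{-j})=O(\eta^j)$ for every $j\ge1$.
\end{lemma}

This is proved in appendix~\ref{app_step}. In particular $\bm R=(\bm I+o(1))\bm m$ throughout any polynomial number of iterations, with high probability.

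The same appendix recovers Rattray's deterministic equation. If $\eta=\mu/N$ and the initial overlap converges, then $\bm R_{\lfloor N\tau\rfloor}$ converges in probability, uniformly on bounded intervals of $\tau$, to the solution of
\begin{equation}
\frac{\rd\bm R}{\rd\tau}=\bm F(\bm R)\equiv
\mu\Bigl(\langle\bm\psi\bm s^\tr\rangle-\tfrac12\langle\bm\psi\bm y^\tr+\bm y\bm\psi^\tr\rangle\bm R\Bigr)
-\tfrac12\mu^2\langle\bm\psi\bm\psi^\tr\rangle\bm R .
\label{ode}
\end{equation}
Here $\bm y=\bm R\bm s+\bm z$ and $\bm\psi=\bm\sigma\bm\phi(\bm y)$. The brackets average over $\bm s$ and an independent $\bm z\sim{\cal N}(\bm 0,\bm I-\bm R\bm R^\tr)$. The signs have been kept inside $\bm\psi$, which matters when they are not all equal.

\subsection{Escape from the initial transient}

From now on $K=M=1$, so that $p=ms+\sqrt{1-m^2}\,z$ with $z\sim{\cal N}(0,1)$ independent of $s$. Let $\kappa_4=\langle s^4\rangle-3$ and define
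\[
a=\langle\phi(z)^2\rangle,\qquad
b=\tfrac16\sigma\kappa_4\langle\phi'''(z)\rangle,\qquad
\beta(m)=\frac{\sigma\langle\phi(p)(s-mp)\rangle}{m^3}.
\]
The natural variables near the initial conditions are
\[
r=\sqrt N\,m,\qquad \nu=\eta N^2,\qquad \epsilon=\eta^2N=\nu^2N^{-3}.
\]
Expanding equation~(\ref{polar}) gives the following moments (see appendix~\ref{app_step}).

\begin{lemma}\label{lem_step}
The function $\beta$ extends continuously to $[-1,1]$, with $\beta(0)=b$. For $t<T_Q$ one has $\Delta r=O_*(\epsilon^{1/2})$ and
\begin{align}
\E_t[\Delta r]&=\epsilon\Bigl[\bigl(\beta(m)+o(1)\bigr)\frac{r^3}{\nu}-\tfrac12(a+\theta_1)\,r+o(1)\Bigr],\label{mean}\\
\E_t[(\Delta r)^2]&=\epsilon\,(a+\theta_2),\label{var}
\end{align}
where $\theta_1$ and $\theta_2$ are $O(|m|)+o(1)$.
\end{lemma}

For fixed $\nu$ and bounded $r$ these are, to leading order, Rattray's drift $-N^{-3}U'(r)$ and variance $N^{-3}D$, with
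\begin{equation}
U(r)=\tfrac14a\nu^2r^2-\tfrac14b\nu r^4,\qquad D=a\nu^2 .
\end{equation}
The lemma holds, however, for every overlap and every learning rate allowed by~(\ref{params}). When $b>0$ the potential has barriers of height $\Delta U=U(\rho)$ at $\pm\rho$, where $\rho^2=a\nu/(2b)$. In that case we put
\begin{equation}
V(r)=\frac{2U(r)}{D}=\frac{r^2}{2}-\frac{r^4}{4\rho^2},\qquad
G(r)=\frac2D\int_{|r|}^\infty\!\!\int_0^u\e^{V(u)-V(v)}\,\rd v\,\rd u .
\label{G}
\end{equation}
This is the usual first passage integral \citep{gardiner}, but it will serve only as a test function.

Let $T(L)$ be the first time that $|r|\ge L$. The escape time is $T=T(\delta\sqrt N)$, the first time that $|m|\ge\delta$, for a fixed $\delta\in(0,1)$. When $b>0$ we take $\delta$ such that $\beta>0$ on $[-\delta,\delta]$. Every small $\delta$ qualifies. For $\phi(y)=y^3$ every $\delta<1$ qualifies, since then $\beta(m)=b(1-m^2)$.

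Assume that $r_0$ has moments bounded uniformly in $N$ and converges in law to some $r(0)$. This holds for a uniformly random initial direction, with $r(0)\sim{\cal N}(0,1)$.

\begin{theorem}
As $N\to\infty$ the following hold.
\begin{enumerate}
\item[(i)] Suppose that $\nu\to\infty$. Then $\Pr\bigl(T(\nu^{1/4})\le\nu^jN^3\bigr)\to0$ for every $j\ge1$.
\item[(ii)] Suppose that $\nu$ is bounded. Then $\Pr(T\le n)\to0$ whenever $n=o(N^3/\nu)$. If $b\le0$, this holds whenever $n=O(N^3/\nu)$.
\item[(iii)] Suppose that $\nu$ has a finite positive limit, also written $\nu$, and that $b>0$. Then
\[
N^{-3}\,\E[\min(T,N^4)]\to\E[G(r(0))]<\infty .
\]
For large $\nu$ this limit obeys
\begin{equation}
\E[G(r(0))]\sim\frac{\sqrt2\,\pi}{D}\,\e^{2\Delta U/D}
=\frac{\sqrt2\,\pi}{a\nu^2}\exp\left(\frac{3\langle\phi(z)^2\rangle\,\nu}{4|\kappa_4\langle\phi'''(z)\rangle|}\right).
\label{arrhenius}
\end{equation}
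\item[(iv)] Suppose that $\nu$ has a finite positive limit. For each $L$, the process $r_{\lfloor N^3\tau\rfloor}$, stopped on leaving $(-L,L)$, converges in law to the diffusion $\rd r=-U'(r)\,\rd\tau+\sqrt D\,\rd B$, started at $r(0)$ and stopped in the same way. Here $B$ is a standard Brownian motion.
\end{enumerate}
\end{theorem}

Applying (i)--(iii) along subsequences gives the scaling laws. \emph{No learning rate allowed by~(\ref{params}) achieves escape in $o(N^3)$ iterations. The ratio $T/N^3$ is bounded in probability if and only if $\eta$ is of exact order $N^{-2}$ and $\sigma\kappa_4\langle\phi'''(z)\rangle>0$.}

The cap $N^4$ in (iii) is reached with probability $O(1/N)$. It is included because, for unbounded $\phi$, an exceptionally large example can make the norm diverge under rule~(\ref{rule}). The exponent in~(\ref{arrhenius}) is twice the value $\Delta U/D$ given by \citet{rattray02}. With $D$ equal to the variance per unit time the Boltzmann weight is $\e^{-2U/D}$, which agrees with his observation that the trapped process has unit variance.

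Parts (i)--(iii) rest on the optional stopping identity
\begin{equation}
\E[f(r_{T_2})]-\E[f(r_{T_1})]=\E\sum_{T_1\le t<T_2}\E_t[\Delta f(r)] ,
\label{stop}
\end{equation}
for continuous $f$ and bounded stopping times $T_1\le T_2$. Integrability is automatic because $|r|\le\sqrt N$. All one-step estimates below are for $t<T_Q$.

\subsection{Trapping: proof of (i) and (ii)}

Take $f(r)=r^{2k}$ and suppose $|r|<L$, where $L=o(\sqrt N)$. Then $m=o(1)$, and the binomial theorem and lemma~\ref{lem_step} give
\begin{align}
\E_t[\Delta f]&=2k\,r^{2k-1}\E_t[\Delta r]+O\bigl(\epsilon(1+r^{2k-2})\bigr)\nonumber\\
&\le\epsilon\Bigl[C_k+2k\,r^{2k}\Bigl((b+o(1))\frac{r^2}{\nu}-\frac a4\Bigr)\Bigr].
\label{power}
\end{align}
Half of the restoring term has been used to absorb the lower powers of $r$, and $C_k$ does not depend on $L$. If $\Lambda\ge0$ bounds the square bracket for $|r|<L$, then~(\ref{stop}), applied between $0$ and $\min(T(L),T_Q,n)$, yields
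\begin{equation}
\Pr(T(L)\le n)\le\frac{\E[r_0^{2k}]+\Lambda\epsilon n}{L^{2k}}+\Pr(T_Q\le n).
\label{markov}
\end{equation}
In both parts $n$ is at most a power of $1/\eta$, so the last term vanishes by lemma~\ref{lem_norm}.

For (i), take $L=\nu^{1/4}=O(N^{1/4})$ and $n=\lfloor\nu^jN^3\rfloor$. Since $L^2/\nu\to0$, we may use $\Lambda=C_k$. The fraction in~(\ref{markov}) is then $O(\nu^{j+2-k/2})$, which vanishes for $k>2j+4$.

For (ii), take $k=1$, fix $L$, and use $\Lambda=C_1+2(\max(b,0)+o(1))L^4/\nu$. In either case $\epsilon n$ is bounded and $(\max(b,0)+o(1))\,\epsilon n/\nu\to0$. Since $T\ge T(L)$ for large $N$, we obtain $\limsup\Pr(T\le n)\le C/L^2$ with $C$ independent of $L$. Now let $L\to\infty$.\qed

\subsection{The escape time: proof of (iii)}

Define $G$ using the limiting value of $\nu$. The odd function $J(u)=\e^{V(u)}\int_0^u\e^{-V(v)}\rd v$ satisfies $J'=1+V'J$. L'H\^opital's rule, applied to the ratio of $\int_0^u\e^{-V}$ to $\e^{-V}/V'$, shows that $V'J\to-1$ at infinity. Hence $J=O(|u|^{-3})$, so $G$ is bounded and positive, with $G'=-2J/D$. It follows that
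\begin{equation}
\tfrac12DG''-U'G'=-1 ,
\label{poisson}
\end{equation}
and that the four continuous functions
\begin{equation}
G,\qquad rG',\qquad G'',\qquad 1+b\nu r^3G'
\label{decay}
\end{equation}
tend to zero as $|r|\to\infty$.

In particular $G''$ is bounded and uniformly continuous. For each $\zeta>0$, the remainder in the second order Taylor expansion of $\Delta G$ is therefore at most $\zeta(\Delta r)^2+C_\zeta|\Delta r|^3$ in modulus, so its mean is $o(N^{-3})$. Lemma~\ref{lem_step} and equation~(\ref{poisson}) give
\[
N^3\E_t[\Delta G]=-\frac{\beta(m)}{b}+\frac{\beta(m)-b}{b}\,(1+b\nu r^3G')
+O\bigl(|m|(|rG'|+|G''|)\bigr)+o(1).
\]
Each of the two middle terms is a product of two bounded factors. The first factor is $o(1)$ when $|r|\le N^{1/4}$, and the second is $o(1)$ otherwise, by~(\ref{decay}). Thus, uniformly in the overlap,
\begin{equation}
N^3\,\E_t[\Delta G]=-\frac{\beta(m)}{b}+o(1).
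\label{clock}
\end{equation}

Let $T_1=\min(T(N^{1/4}),T_Q,N^4)$ and $T_2=\min(T,T_Q,N^4)$. The right side of~(\ref{clock}) is $-1+o(1)$ before $T_1$. By the choice of $\delta$ it is at most a negative constant $-c_0$ before $T_2$. Since $G$ is bounded, (\ref{stop}) gives $\E[T_2]=O(N^3)$. By Markov's inequality and lemma~\ref{lem_norm}, $T_1=T(N^{1/4})$ with probability tending to one, so $\E[G(r_{T_1})]\to0$. Applying~(\ref{stop}) before and after $T_1$ now gives
\[
N^{-3}\E[T_1]\to\E[G(r(0))],\qquad
c_0N^{-3}\E[T_2-T_1]\le\E[G(r_{T_1})]\to0 .
\]
Finally, $\E[\min(T,N^4)]$ differs from $\E[T_2]$ by at most $N^4\Pr(T_Q\le N^4)\to0$. The estimate~(\ref{arrhenius}) of the integral is carried out in appendix~\ref{app_laplace}.\qed

\subsection{The diffusion limit: proof of (iv)}

This part was not needed above. We use the standard diffusion approximation theorem in the following special case \citep[chapter~7, theorem~4.1]{ethier86}. Let $\xi$ be bounded and Lipschitz, let $D>0$ and let $h\to0$. Suppose that adapted real sequences $Y_t$ have initial values converging in law and satisfy, uniformly,
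\[
\E_t[\Delta Y]=h(\xi(Y_t)+o(1)),\quad
\E_t[(\Delta Y)^2]=h(D+o(1)),\quad
\E_t|\Delta Y|^3=o(h).
\]
Then $Y_{\lfloor\tau/h\rfloor}$ converges in law, in the Skorokhod topology, to the solution of $\rd Y=\xi(Y)\,\rd\tau+\sqrt D\,\rd B$.

Take $h=N^{-3}$ and choose $\xi=-U'$ on $[-L,L]$. Let $Y$ equal $r$ up to time $\min(T(L),T_Q)$, and continue it with increments distributed as ${\cal N}(h\xi(Y_t),hD)$. The hypotheses hold by lemma~\ref{lem_step}, and $T_Q$ can be ignored by lemma~\ref{lem_norm}. The limiting diffusion crosses $\pm L$ as soon as it reaches them, so stopping there is almost surely a continuous operation and preserves the convergence.\qed

\section{Conclusion}

Stochastic trapping has been derived from a one-step expansion and two test functions. A power of the overlap shows that learning rates much larger than $N^{-2}$ trap the algorithm, and that small rates cannot produce escape in $o(N^3)$ iterations. The bounded function $G$ decreases at a known mean rate until the overlap is macroscopic, and this gives the escape time. The argument applies to the bigradient rule itself. It also confirms Rattray's expectation that the limiting dynamics is the same for $\alpha$ of order one as in his iterated limit.

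As in the original analysis, the escape results concern one source and one projection. The expansion in appendix~\ref{app_step} holds for all $K$ and $M$, and may be useful for a rigorous treatment of the successive trapping states described by \citet{basalyga03}.

\appendix

\section{Derivation of the one-step estimates}
\label{app_step}

Suppose that $q\equiv\|\bm Q-\bm I\|\le\frac12$, so that the eigenvalues of the symmetric matrix $\bm S$ lie in $[\frac12,2]$. Equation~(\ref{polar}) gives $\bm R^+=\bm S\bm m+\eta\bm\psi\bm s^\tr$ and $\bm Q^+=\bm S^2+\bm H$, where
\begin{equation}
\bm H=\eta(\bm S\bm p\bm\psi^\tr+\bm\psi\bm p^\tr\bm S)+\eta^2|\bm x|^2\bm\psi\bm\psi^\tr=O_*(\eta),
\label{H}
\end{equation}
because $\eta N$ is bounded. Put $\bm X=(\bm Q^+)^{1/2}-\bm S$, so that $(\bm Q^+)^{1/2}\bm X+\bm X\bm S=\bm H$. Multiplying by $\bm X$ and taking traces gives $\frac12\mathrm{Tr}\,\bm X^2\le\mathrm{Tr}\,\bm X\bm H$, whence $\bm X=O_*(\eta)$. Since $\bm R^+=(\bm S+\bm X)\bm m^+$, we have $\bm S\Delta\bm m=\eta\bm\psi\bm s^\tr-\bm X\bm m^+$. As $\|\bm m^+\|\le1$, this shows that $\Delta\bm m=O_*(\eta)$. Consequently
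\begin{equation}
\bm S\Delta\bm m=\eta\bm\psi\bm s^\tr-\bm X\bm m+O_*(\eta^2),\qquad
\bm S\bm X+\bm X\bm S=\bm H+O_*(\eta^2).
\label{step}
\end{equation}

\begin{proof}[Proof of lemma~\ref{lem_norm}]
An eigenvalue $u$ of $\bm Q-\bm I$ corresponds to the eigenvalue $u[1-\alpha(1+u)(2-\alpha u)]$ of $\bm S^2-\bm I$. For $|u|\le\frac12$ and $\alpha\le\frac12$ the product $(1+u)(2-\alpha u)$ lies in $[1,3]$, so the square bracket has modulus at most $1-\alpha$. Hence $q^+\le(1-\alpha)q+\|\bm H\|$ whenever $q\le\frac12$.

Choose $C$ with $\E_t\|\bm H\|\le C\eta$ in all such states, and put $\gamma=C\eta/\alpha+\eta^{1/4}$. This tends to zero, so we may assume $\gamma\le\frac12$. Let $h_i=\|\bm H_i\|$ for $i<T_Q$ and $h_i=0$ otherwise. Since $q_0=0$, for $t\le T_Q$ we have
\[
q_t\le C\eta/\alpha+Z_t,\qquad Z_t\equiv\sum_{i<t}(1-\alpha)^{t-1-i}(h_i-\E_ih_i).
\]
For martingale differences $d_i$ and $k\ge2$, the inequalities of \citet{burk73} and Minkowski give $\|\sum d_i\|_{L^k}^2\le C_k\sum\|d_i\|_{L^k}^2$. Therefore $\|Z_t\|_{L^k}^2=O(\eta^2/\alpha)=O(\eta)$, and
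\[
\Pr(T_Q=t)\le\Pr(Z_t>\eta^{1/4})=O(\eta^{k/4}).
\]
Take $k=8j$ and sum over $t\le\eta^{-j}$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem_step}]
For scalars, (\ref{H}) and~(\ref{step}) combine to give
\begin{equation}
\Delta m=\frac{\eta}{S}\,\psi\,(s-mp)-\frac{\eta^2|\bm x|^2}{2S^2}\,\psi^2m+O_*(\eta^2).
\label{scalar}
\end{equation}
Here $\psi=\sigma\phi(\ell p)$ with $\ell=\sqrt Q$, and both $\ell$ and $S$ are $1+O(\gamma)$. Thus $\psi=\sigma\phi(z)+O_*(|m|+\gamma)$ and
\[
\Delta m=\eta\,[\sigma\phi(z)s+O_*(|m|+\gamma)] .
\]
This proves~(\ref{var}) and the bound on $\Delta r$. Since $|\bm x|^2=N+O_*(\sqrt N)$, the last two terms of~(\ref{scalar}), averaged and multiplied by $\sqrt N$, give the last two terms of~(\ref{mean}).

It remains to evaluate $g(m,\ell)=\sigma\langle\phi(\ell p)(s-mp)\rangle$, for which we use Lindeberg's comparison with a Gaussian. Write $c=\sqrt{1-m^2}$, so that $s-mp=c^2s-mcz$. Taylor's theorem gives, uniformly for $\ell\in[\frac12,2]$,
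\[
g(m,\ell)=\sigma\sum_{i=0}^3\frac{(\ell m)^i}{i!}\bigl\langle s^i(c^2s-mcz)\,\phi^{(i)}(\ell cz)\bigr\rangle+O(m^4).
\]
If $s$ were standard Gaussian, $s-mp$ would be independent of $p$ and $g$ would vanish. Subtracting the expansion for that case removes all terms of degree at most two in $s$. The coefficients of $s^3$ are odd in $z$ and average to zero. Only $s^4$ is left, so
\[
g(m,\ell)=\tfrac16\sigma\kappa_4\,c^2\ell^3\langle\phi'''(\ell cz)\rangle\,m^3+O(m^4),
\]
with no remainder if $\phi$ is cubic. Hence $g/m^3$ extends continuously to the compact set $[-1,1]\times[\frac12,2]$, with value $b$ at $(0,1)$. By uniform continuity $g/S=(\beta(m)+o(1))m^3$. Since $\sqrt N\eta\,m^3=\epsilon r^3/\nu$, this gives the first term of~(\ref{mean}).
\end{proof}

\begin{proof}[Proof of equation~(\ref{ode})]
Let $\eta=\mu/N$ and $t<T_Q$. Then $\bm S=\bm I+O(\gamma)$ and $\bm W^\tr\bm x=\bm p+O_*(\gamma)$, where $\bm p=\bm m\bm s+\bm z$ and $\bm z\sim{\cal N}(\bm 0,\bm I-\bm m\bm m^\tr)$. By~(\ref{step}),
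\[
\Delta\bm m=\eta\bm\psi\bm s^\tr-\tfrac12\bm H\bm m+O_*(\eta\gamma),
\qquad\mbox{so}\qquad N\E_t[\Delta\bm m]=\bm F(\bm m)+o(1).
\]
The derivative of a Gaussian average with respect to the covariance is half the mean Hessian. Thus $\bm F$ is Lipschitz on $\|\bm m\|\le1$, and we extend it to a Lipschitz function of all matrices. Over $O(N)$ steps the martingale part of $\bm m$, stopped at $T_Q$, has variance $O(N\eta^2)\to0$. Doob's maximal inequality and Gronwall's lemma give the convergence of $\bm m$, and lemma~\ref{lem_norm} removes the stopping and transfers it to $\bm R$.
\end{proof}

\section{The escape integral for large learning rate}
\label{app_laplace}

We apply Laplace's method to the double integral in~(\ref{G}) as $\rho\to\infty$. Put $u=\rho+w$. For $u\ge0$ and $0\le v\le\rho$,
\[
V(u)-\frac{\rho^2}{4}=-\frac{w^2(u+\rho)^2}{4\rho^2}\le-\frac{w^2}{4},
\qquad V(v)\ge\frac{v^2}{4}.
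\]
For fixed $w$ and $v$ the left sides tend to $-w^2$ and $v^2/2$ respectively. By dominated convergence, the region $v\le\rho$ contributes asymptotically
\[
\e^{\rho^2/4}\int_{-\infty}^\infty\e^{-w^2}\rd w\int_0^\infty\e^{-v^2/2}\rd v=\frac{\pi}{\sqrt2}\,\e^{\rho^2/4}.
\]
For $w\ge0$ one has $-V'(\rho+w)\ge w^3/\rho^2$. The region $v>\rho$ therefore contributes at most
\[
\int_0^\infty\!\!\int_0^u\e^{-(u^4-v^4)/(4\rho^2)}\,\rd v\,\rd u=C\rho ,
\]
where $C$ is finite because $u^4-v^4\ge u^3(u-v)$. The dominating bounds do not depend on $r$, so we may also average over $r(0)$. Since $\rho^2/4=2\Delta U/D=a\nu/(8b)$, equation~(\ref{arrhenius}) follows.

\end{document}
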